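\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Stable}{\mathcal{X}_s}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Out}{\mathsf{Out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Limits of Learning Provably Stabilizing Controllers for Discrete-Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Learning Provably Stabilizing Controllers}
\institute{}
\maketitle

\begin{abstract}
We study the problem of finding a policy under which a stochastic system stabilizes in a given region with probability~$1$, when the region can be left after it is entered. Ansaripour et al.\ proposed to solve it by learning a policy together with a stabilizing ranking supermartingale (sRSM). We first show that an sRSM does not imply stability. It does bound the long-run fraction of time spent outside the region, and we determine the optimal bound up to a rounding factor. Our main result concerns the problem itself: deciding whether a Lipschitz stabilizing policy exists is $\Sigma^1_2$-complete, whereas the same question for almost-sure reachability of an open region is semi-decidable. The lower bound holds for computable scalar systems with uniform noise and for rational ReLU dynamics with three state variables. With four variables, it holds even if one linear function is an sRSM under every policy. Consequently, there are stabilizable systems on which every learner fails, even with access to a perfect verifier.
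\end{abstract}

\section{Introduction}\label{sec:intro}

A learned controller is easier to trust when it comes with a proof. For stochastic systems the proof is often a supermartingale, which is trained alongside the controller and then checked by a verifier. A basic property to prove is almost-sure (a.s.) asymptotic stability: from every initial state, the system converges to a prescribed stabilizing set with probability~$1$.

Lechner et al.~\cite{LZCH} treat stabilizing sets that cannot be left, for which it is enough to prove a.s.\ reachability. Ansaripour et al.~\cite{ACHLZ} remove this assumption. They observe that the objective then becomes persistence, which lies one level above reachability in the Borel hierarchy. To handle it they introduce {\em stabilizing ranking supermartingales (sRSMs)}, together with a learner-verifier procedure for Lipschitz systems on compact state spaces.

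We ask how much this certificate proves, and how far any improved certificate or learner could go in the same setting. Our contributions are as follows.

\begin{compactenum}
\item \textbf{Guarantees of sRSMs} The soundness theorem of~\cite{ACHLZ} is false, already for a scalar linear contraction. We replace it by a bound on the long-run fraction of time spent outside the stabilizing set (Theorem~\ref{thm:srsm}). The bound decays exponentially in the margin of the sRSM. A reflected random walk matches it up to a factor that comes from rounding the margin to a whole number of steps.

\item \textbf{Lower bound for policy synthesis} Our main result is that the existence of a Lipschitz stabilizing policy is $\Sigma^1_2$-complete (Theorem~\ref{thm:main}). The definition of the problem has the form ``there is a policy such that for all initial states\dots'', and the theorem says that neither quantifier over real objects can be eliminated. For a.s.\ reachability of an open set both can be, and the problem is semi-decidable. One step in the Borel hierarchy of objectives thus moves synthesis from the first level of the arithmetical hierarchy to the second level of the analytical hierarchy.

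The obstacle in the proof is that a feedback policy sees the entire state, including any data stored there to refute it. We use the continuity of the policy to hide this data. In dimension one, where there is no room for a checking device, we use noise to enforce the checks.

\item \textbf{Consequences for learning} We determine how noncomputable stabilizing policies can be forced to be (Corollary~\ref{cor:learning}). In particular, some stabilizable ReLU system has no continuous stabilizing policy that is computable with an oracle for exact verification. No progress on certificates can therefore make the learner-verifier approach complete.
\end{compactenum}

\paragraph{Organization} Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:theory} analyzes sRSMs, and Section~\ref{sec:lower} proves the lower bound and its consequences. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}. Two auxiliary proofs are in the appendix.

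\section{Preliminaries}\label{sec:prelims}

A system has a state space $\X$, an action space $\U$ and a disturbance space $\mathcal N$, all Borel subsets of Euclidean spaces. Under a Borel policy $\pi:\X\to\U$ it evolves by
\[ \x_{t+1}=f(\x_t,\pi(\x_t),\omega_t), \]
where $f$ is Borel and the $\omega_t$ are independent and identically distributed. We write $\Prob_{\x_0}$ and $\E_{\x_0}$ for probability and expectation from the initial state $\x_0$. All distances are in the $l_1$-norm.

\begin{definition}[\cite{ACHLZ}]
A Borel set $\Stable\subseteq\X$ is {\em a.s.\ asymptotically stable} under $\pi$ if $\Prob_{\x_0}[\lim_{t\to\infty}\dist(\x_t,\Stable)=0]=1$ for every $\x_0\in\X$. We then call $\pi$ {\em stabilizing}.
\end{definition}

\paragraph{Assumptions} Section~\ref{sec:theory} assumes only a bound $\Delta$ on the step size $\|f(\x,u,\omega)-\x\|_1$. Section~\ref{sec:lower} needs finite inputs. In an {\em instance}, the spaces $\X,\U,\mathcal N$ are compact rational boxes, $\omega_t$ is uniform on $\mathcal N$, and $\Stable$ is a nonempty finite union of rational boxes, not necessarily closed. The function $f$ is given by a Lipschitz constant and a program that approximates it to any requested precision. In a {\em ReLU instance}, $f$ is a ReLU network with rational weights. Any expression built from rational affine maps, $\min$ and $\max$ is such a network. Every instance satisfies the assumptions of the learning procedure in~\cite{ACHLZ}.

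\paragraph{The analytical hierarchy} A relation on integers and infinite binary sequences is {\em arithmetical} if it is obtained by integer quantifiers from a relation that is decidable with oracle access to the sequences. Prefixing $\exists\alpha$, $\forall\alpha$ or $\exists\alpha\forall\beta$, where $\alpha,\beta$ range over sequences, gives the classes $\Sigma^1_1$, $\Pi^1_1$ and $\Sigma^1_2$. A set is $\Delta^1_2$ if both it and its complement are $\Sigma^1_2$. Completeness refers to computable many-one reductions.

Real numbers are coded by sequences as usual. The code of a continuous policy lists a modulus of continuity and approximations of its values at rational points. Being a valid code of a real, a policy or an instance is arithmetical.

A {\em node} is a finite sequence $w=((b_1,a_1),\dots,(b_n,a_n))$ with $b_i\in\{0,1\}$ and $a_i\in\N$. Its {\em bits} are $b_1,\dots,b_n$, its length is $|w|=n$, and its value is $\val(w)=\sum_i b_i2^{-i}$. A {\em tree} is a prefix-closed set of nodes. Bits and values of infinite branches are defined in the same way. We use three standard facts~\cite{Mos,Rogers}.
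\begin{compactitem}
\item[(H1)] The classes above are closed under conjunction, disjunction and integer quantifiers. For sets of integers, $\Sigma^1_1\cup\Pi^1_1\subseteq\Delta^1_2\subsetneq\Sigma^1_2$.
\item[(H2)] From a definition of a $\Sigma^1_1$ set of sequences, one can compute a decidable tree such that the bit sequences of its infinite branches form exactly this set (Kleene's normal form).
\item[(H3)] Every nonempty $\Pi^1_1$ set of sequences has a $\Delta^1_2$ element (Novikov--Kond\^o--Addison).
\end{compactitem}

\section{Theoretical Results on sRSMs}\label{sec:theory}

In this section the policy $\pi$ is fixed.

\paragraph{Prior work -- stabilizing ranking supermartingales} We recall the certificate.

\begin{definition}[\cite{ACHLZ}]\label{def:srsm}
Let $\epsilon,M,\delta>0$. A function $V:\X\to[0,\infty)$ with Lipschitz constant $L_V$ is an {\em $(\epsilon,M,\delta)$-sRSM} for $\Stable$ if
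\begin{compactenum}
\item $\E_\omega[V(f(\x,\pi(\x),\omega))]\le V(\x)-\epsilon$ whenever $V(\x)\ge M$, and
\item $V(\x)\ge M+L_V\Delta+\delta$ whenever $\x\notin\Stable$.
\end{compactenum}
\end{definition}

Theorems~1 and~2 of~\cite{ACHLZ} assert that an sRSM implies a.s.\ asymptotic stability and a finite expected time outside $\Stable$. Both assertions fail.

\begin{example}\label{ex:linear}
Let $x_{t+1}=0.9x_t+\omega_t$ on $\X=[-10,10]$, with $\omega_t$ uniform on $[-1,1]$. Then $\Delta=2$. For $|x|\ge2$ we have $\E|0.9x+\omega|=0.9|x|\le|x|-0.2$, so $V(x)=|x|$ is a $(0.2,2,1)$-sRSM for $\Stable=(-5,5)$. After any $30$ consecutive disturbances of at least $0.9$, the state is at least $9-19\cdot0.9^{30}>8$. Such blocks a.s.\ occur infinitely often. The probability of stabilization is therefore $0$ from every initial state.
\end{example}

The gap is in Claim~2 of the proof in~\cite{ACHLZ}. The maximal inequality used there bounds the probability that {\em one} excursion from $\{V\le M\}$ leaves $\Stable$. The claim needs this bound for the whole future, which may contain infinitely many excursions.

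\paragraph{Bounds on time outside the stabilizing set} An sRSM does guarantee that excursions outside $\Stable$ are rare. Put $c=L_V\Delta$. We assume $\epsilon<c$, since otherwise $V$ decreases a.s.\ wherever $V\ge M$ and stability is immediate. Define
\[ \gamma=\frac{\epsilon}{c},\qquad r=\frac{1-\gamma}{1+\gamma},\qquad \rho_j=\frac{r^j}{1+\gamma}\quad(j\ge0). \]
Write $\delta/c=k-1+\theta$ with an integer $k\ge1$ and $\theta\in[0,1)$. Let $\Out_T$ be the number of times $t<T$ with $\x_t\notin\Stable$.

\begin{theorem}\label{thm:srsm}
\begin{compactenum}
\item If $V$ is an $(\epsilon,M,\delta)$-sRSM for $\Stable$, then for all $\x_0$ and $T$,
\[ \E_{\x_0}[\Out_T]\le\frac{\rho_kT+V(\x_0)/\epsilon}{\max\{\theta,r\}},\qquad
\limsup_{T\to\infty}\frac{\Out_T}{T}\le\frac{\rho_k}{\max\{\theta,r\}}\quad\text{a.s.} \]
\item For all $M,\delta>0$, all $0<\epsilon<c$ and every $\rho<\rho_k$, some finite-state system has an $(\epsilon,M,\delta)$-sRSM with $L_V\Delta=c$ and satisfies $\lim_T\Out_T/T>\rho$ a.s.\ from every initial state.
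\end{compactenum}
\end{theorem}

The upper and lower bounds on the long-run fraction coincide as $\theta\to1$. Their ratio is never more than $(1+\gamma)/(1-\gamma)$.

\begin{proof}
Let $Y_t=(V(\x_t)-M)/c$. Its increments lie in $[-1,1]$ and have conditional mean at most $-\gamma$ when $Y_t\ge0$. Put $p=(1-\gamma)/2$ and $q=(1+\gamma)/2$, so that $p=qr$ and $q-p=\gamma$.

Fix an integer $j\ge0$ and let $\varphi_j(y)=\min\{1,\max\{0,y-j\}\}$. Let $g$ be the continuous function that vanishes on $(-\infty,0]$ and has slope
\[ \kappa_i=\frac{r^{\max\{j-i,0\}}-\rho_j}{\gamma} \]
on $[i,i+1]$, for each integer $i\ge0$. We have $\rho_j=\kappa_0\le\kappa_1\le\dots\le1/\gamma$. Thus $g$ is nonnegative, nondecreasing, convex and $(1/\gamma)$-Lipschitz.

\medskip\noindent{\em Claim.} $\varphi_j(Y_t)+\E[g(Y_{t+1})\mid\x_0,\dots,\x_t]\le g(Y_t)+\rho_j$.

\medskip\noindent Write $y=Y_t$. If $y<0$, then $\varphi_j(y)=g(y)=0$ and $g(Y_{t+1})\le g(1)=\rho_j$. Suppose $y\ge0$. For $\xi\in[-1,1]$, convexity gives
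\[ g(y+\xi)\le\tfrac{1+\xi}{2}\,g(y+1)+\tfrac{1-\xi}{2}\,g(y-1). \]
The right side is affine and nondecreasing in $\xi$. The conditional expectation is therefore at most $pg(y+1)+qg(y-1)$, and it suffices to show that
\[ \Psi(y)=\varphi_j(y)+pg(y+1)+qg(y-1)-g(y)\le\rho_j . \]
Since $\Psi$ is affine between consecutive integers, we check the integers. We have $\Psi(0)=p\rho_j$. For $1\le i\le j$,
\[ \Psi(i)=p\kappa_i-q\kappa_{i-1}=\frac{r^{j-i}(p-qr)+\gamma\rho_j}{\gamma}=\rho_j . \]
For $i>j$, we have $\Psi(i)=1+(p-q)(1-\rho_j)/\gamma=\rho_j$. This proves the claim.

\medskip\noindent{\em The claim implies item~1.} Summing over $t$ and using $g(Y_0)\le V(\x_0)/\epsilon$ gives
\[ \sum_{t<T}\varphi_j(Y_t)\le\rho_jT+V(\x_0)/\epsilon+S_T, \]
where $S_T=\sum_{t<T}\big(g(Y_{t+1})-\E[g(Y_{t+1})\mid\x_0,\dots,\x_t]\big)$. This is a martingale with mean $0$ and increments bounded by $2/\gamma$. By Azuma's inequality and the Borel--Cantelli lemma, $S_T/T\to0$ a.s. If $\x_t\notin\Stable$ then $Y_t\ge k+\theta$, so $\varphi_{k-1}(Y_t)=1$ and $\varphi_k(Y_t)\ge\theta$. Item~1 follows by taking $j=k$ if $\theta>r$, and $j=k-1$ otherwise.

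\medskip\noindent{\em Proof of item~2.} Take an integer $H>k$, and let $\X=\{0,c,\dots,Hc\}$ and $\Stable=\{0,c,\dots,kc\}$. From $0$ the system moves to $c$. From $ic$ with $i\ge1$, it moves to $\min\{i+1,H\}c$ with probability $p$ and to $(i-1)c$ with probability $q$. Let
\[ V(x)=M+x-\min\{M,(1-\theta)c\}. \]
Then $V\ge0$, $L_V=1$ and $\Delta=c$. We have $V(0)<M$, and at every other state $V$ decreases by at least $\gamma c=\epsilon$ in expectation. Outside $\Stable$ we have $V\ge M+(k+\theta)c=M+c+\delta$. So $V$ is an $(\epsilon,M,\delta)$-sRSM.

The chain is irreducible. By detailed balance, its stationary weights are proportional to $q,1,r,\dots,r^{H-1}$. Hence $\Out_T/T$ converges a.s.\ to the stationary mass of $\X\setminus\Stable$. As $H\to\infty$, this mass tends to
\[ \frac{r^k/(1-r)}{q+1/(1-r)}=\frac{r^k}{1+\gamma}=\rho_k, \]
so any sufficiently large $H$ works.\qed
\end{proof}

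\section{Hardness of Learning Stabilizing Policies on Compact State Spaces}\label{sec:lower}

One might hope to repair the certificate and obtain a procedure that succeeds on every stabilizable instance. For reachability, a complete procedure exists by a routine compactness argument.

\begin{proposition}[Proof in Appendix~\ref{app:reach}]\label{prop:reach}
Given an instance with $\Stable$ open in $\X$, it is semi-decidable whether some continuous policy reaches $\Stable$ a.s.\ from every state. If one does, then so does a ReLU policy with rational weights.
\end{proposition}

Our main theorem shows that stability is far harder.

\begin{theorem}\label{thm:main}
Deciding whether an instance has a Lipschitz stabilizing policy is $\Sigma^1_2$-complete. It remains so on each of the following classes, all with $\U=[0,1]$:
\begin{compactitem}
\item[(a)] instances with one state variable and one disturbance variable;
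\item[(b)] ReLU instances with three state variables;
\item[(c)] ReLU instances with four state variables in which the last coordinate is a $(\frac12,3,1)$-sRSM for $\Stable$ under every policy.
\end{compactitem}
The same holds for continuous policies and for ReLU policies with real weights.
\end{theorem}

\paragraph{Outline of the proof} For a tree $\Tree$, let $A(\Tree)$ be the set of numbers in $[0,1]$ that are {\em not} the value of an infinite branch. Nonemptiness of $A(\Tree)$ is $\Sigma^1_2$-hard. We want the policy to propose a number $v$, and the initial state to refute the proposal by encoding a branch with value $v$. The system checks the branch one node at a time and leaves $\Stable$ after each successful check.

A policy that could read the branch would simply propose a different number. To prevent this, the system consults the policy only at states that converge to one point $\x^*$, with the branch stored in ever less significant digits. The answers of a continuous policy then converge to $\pi(\x^*)$, whichever branch is stored. This yields the following statement.

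\begin{theorem}\label{thm:construction}
From a decidable tree $\Tree$ one can compute, in each of the classes (a), (b) and (c), an instance and a rational state $\x^*$ such that a continuous policy $\pi$ is stabilizing if and only if $\pi(\x^*)\in A(\Tree)$.
\end{theorem}

Section~\ref{sec:test} describes the check, and Sections~\ref{sec:scalar}--\ref{sec:withsrsm} give the three constructions. Section~\ref{sec:consequences} derives Theorem~\ref{thm:main}.

\subsection{Testing a continuous policy}\label{sec:test}

Fix a computable map $\nu$ from $\N_0$ to nodes that takes every node as a value infinitely often. For $m,m'\in\N_0$ and $u\in[0,1]$, we say that $(m,m',u)$ {\em passes} if
\begin{compactitem}
\item[(P1)] $\nu(m')$ belongs to $\Tree$ and extends $\nu(m)$ by exactly one pair, and
\item[(P2)] $2^{|\nu(m)|}\big(u-\val(\nu(m))\big)\in[-1,2]$.
\end{compactitem}
The integer $m$ has two roles. It names a node, and it will also be the depth at which the data is hidden while the policy is consulted.

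\begin{lemma}\label{lem:test}
Let $v\in[0,1]$, and let $\eta:\N_0\to[0,\infty)$ tend to $0$.
\begin{compactenum}
\item If $(m_j,m_{j+1},u_j)$ passes and $|u_j-v|\le\eta(m_j)$ for all $j\ge1$, then $v\notin A(\Tree)$.
\item If $v\notin A(\Tree)$, there is a sequence $(m_j)_{j\ge1}$ with $\eta(m_j)\le2^{-j}$ such that $(m_j,m_{j+1},u)$ passes for all $j$ and all $u\in[0,1]$ with $|u-v|\le\eta(m_j)$.
\end{compactenum}
\end{lemma}

\begin{proof}
In item~1, the nodes $\nu(m_j)$ lie on an infinite branch of $\Tree$ and have strictly increasing lengths, by (P1). The $m_j$ are thus distinct, so $m_j\to\infty$ and $u_j\to v$. By (P2), $u_j-\val(\nu(m_j))\to0$. Hence the branch has value $v$.

For item~2, take a branch with value $v$ and let $w_j$ be its prefix of length $j$. Then $0\le v-\val(w_j)\le2^{-j}$. Choose $m_j$ with $\nu(m_j)=w_j$ and $\eta(m_j)\le2^{-j}$. Both (P1) and (P2) follow.\qed
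\end{proof}

Given a continuous policy $\pi$, we apply the lemma with
\begin{equation}\label{eq:modulus}
v=\pi(\x^*),\qquad \eta(m)=\sup\{|\pi(\x)-v| : \|\x-\x^*\|_1\le3^{-m}\}.
\end{equation}
The system does not need to know $\eta$, because the $m_j$ are supplied by the initial state.

\subsection{One state variable}\label{sec:scalar}

\paragraph{Encoding} Let $s=2^{20}$ and let $\Lambda(x)=s\min\{x,1-x\}$ on $\mathbb R$. Let $C$ be the set of points whose $\Lambda$-orbit stays in $[0,1]$. This is a Cantor set of measure zero, and $C=(C/s)\cup(1-C/s)$. Put $J_0=[0,1/s]$ and $J_1=[1-1/s,1]$. The {\em itinerary} of $x\in C$ records which of these two intervals contains $\Lambda^t(x)$, for $t=0,1,\dots$. Every binary sequence is the itinerary of exactly one point of $C$, and $\Lambda$ shifts itineraries.

For a binary word $a=a_0\cdots a_{n-1}$, let $J_a$ be the set of $x\in[0,1]$ with $\Lambda^t(x)\in J_{a_t}$ for all $t<n$. It is a rational interval of length $s^{-n}$, and $J_{a0},J_{a1}$ lie at its two ends. Intervals of distinct words of length $n$ are more than $s^{-n}$ apart. So the function
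\[ \chi_a(x)=\max\{0,\,s^{-n}-\dist(x,J_a)\} \]
is positive at $x\in C$ exactly when the itinerary of $x$ begins with $a$.

\paragraph{The instance} If $m,m'$ violate (P1), let $\psi_{m,m'}(u)=1$. Otherwise let $\psi_{m,m'}(u)$ be the distance from $u$ to the interval defined by (P2). Thus $\psi_{m,m'}(u)=0$ exactly when $(m,m',u)$ passes. Define
\[ \sigma(x,u)=\sum_{m,m'\ge0}2^{-m-m'-2}\,\chi_{10^m10^{m'}1}(x)\,\psi_{m,m'}(u). \]
All the functions $\chi$ and $\psi$ are $1$-Lipschitz with values in $[0,1]$, and the coefficients sum to $1$. Hence $\sigma$ is computable and $1$-Lipschitz, with values in $[0,1]$. For $x\in C$,
\begin{equation}\label{eq:sigma}
\sigma(x,u)>0\iff
\begin{array}{l}\text{the itinerary of $x$ begins with some $10^m10^{m'}1$}\\ \text{such that $(m,m',u)$ does not pass.}\end{array}
\end{equation}
The instance has $\X=[-1,2]$, $\mathcal N=[-1,1]$, $\Stable=[-1,\frac12)$, $x^*=1$ and
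\[ f(x,u,\omega)=\clip_{[-1,2]}\big(\Lambda(x)+\sigma(x,u)\,\omega\big). \]
A failed check switches the noise on and throws the state off $C$. The next lemma shows that no later choice of noise amplitudes can undo this.

\begin{lemma}[Proof in Appendix~\ref{app:escape}]\label{lem:escape}
Under any Borel policy, a trajectory that starts outside $C$ is a.s.\ eventually equal to $-1$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:construction}, class (a)]
The itinerary of $x^*=1$ is $10^\infty$. A point whose itinerary begins with $10^m$ is therefore within $s^{-m-1}\le3^{-m}$ of $x^*$. At such a point the action is within $\eta(m)$ of $v$.

Suppose $v\notin A(\Tree)$. Take $(m_j)$ from Lemma~\ref{lem:test}, and start at the point with itinerary $10^{m_1}10^{m_2}1\cdots$. By \eqref{eq:sigma}, $\sigma$ vanishes along its $\Lambda$-orbit, so the system follows this orbit. It visits $J_1$ infinitely often, and $\dist(J_1,\Stable)>\frac14$. So $\pi$ is not stabilizing.

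Suppose $v\in A(\Tree)$. By Lemma~\ref{lem:escape}, we only need to consider $x_0\in C$. The system follows the $\Lambda$-orbit of $x_0$ until $\sigma$ is first positive. If this ever happens, the next state is a.s.\ outside the null set $C$, and Lemma~\ref{lem:escape} applies. Otherwise the system follows the orbit forever. If the itinerary had infinitely many $1$s, the lengths $m_j$ of the blocks of $0$s between them would satisfy item~1 of Lemma~\ref{lem:test}, by \eqref{eq:sigma}. That would contradict $v\in A(\Tree)$. So the trajectory eventually stays in $J_0\subseteq\Stable$.\qed
\end{proof}

\begin{remark}
Noise is essential in dimension one. By a theorem of Sharkovsky~\cite[Chapter~V]{BC}, a point is a limit point of some orbit of a continuous interval map if each of its neighborhoods contains three points of one orbit. If $\Stable$ is stable for such a map, no point at positive distance from $\Stable$ is a limit point, and in particular none is periodic. By compactness, for each $n$ there is then a uniform bound on how often an orbit is farther than $1/n$ from $\Stable$. The existence of these bounds is arithmetical and implies stability. Synthesis for noise-free scalar instances is therefore in $\Sigma^1_1$.
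\end{remark}

\subsection{ReLU dynamics}\label{sec:relu}

The function $\sigma$ is an infinite sum. To obtain a finite network, we let the system compute the checks, using the standard encoding of stacks by real numbers~\cite{Moore,KCG}.

\paragraph{Programs} A program has locations $0,\dots,Q$ and registers $z\in[0,1]$ and $y\in[-1,2]$. Each location has at most two {\em transitions}, with disjoint guards. A transition consists of a guard, an update and a next location. A run is stuck if no guard holds. We use the following instructions, where $w\in\{y,z\}$ and $b\in\{0,1\}$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{instruction}&\text{guard}&\text{update}\\ \hline
\textsf{push}(w,b)& w\in[0,1] & w\gets(w+2b)/3\\
\textsf{pop}(w)\text{, one transition for each }b & 3w-2b\in[0,1] & w\gets3w-2b\\
\textsf{clear}& \text{true} & y\gets0\\
\textsf{read}& \text{true} & y\gets u\\
\textsf{test}(b)& 2y-b\in[-1,2] & y\gets2y-b
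\end{array}
\]
For a word $a=a_1\cdots a_n$ and a real $z'\in[0,1]$, write $\langle a\rangle z'=\sum_i2a_i3^{-i}+3^{-n}z'$. A sequence of $n$ pops returns $a$ and leaves $z'$ exactly when the register held $\langle a\rangle z'$.

Our program repeats the following {\em round}. Locations $0$ and $Q$ are used only where indicated.
\begin{compactenum}
\item At location $0$, execute \textsf{clear}.
\item Pop $z$ until two $1$s have appeared, saving the symbols on $y$. This removes a word $0^m10^{m'}1$ and leaves some $z'$.
\item If (P1) fails, go to a location without transitions. Otherwise, with $b_1,\dots,b_n$ the bits of $\nu(m)$, set
\[ z=\langle\,0^m1\ \ 1b_1\,1b_2\cdots1b_n\,0\ \ 0^{m'}1\,\rangle z' . \]
\item Execute \textsf{clear}. Then, at location $Q$, execute \textsf{read}.
\item Pop $z$ up to and including the first $1$. Then repeat the following. Pop a symbol from $z$. If it is $0$, go to location $0$. If it is $1$, pop the next symbol $b$ and execute $\textsf{test}(b)$.
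\end{compactenum}
Step~3 applies a computable function to a finite word, so it can be implemented by the usual simulation of a Turing machine on two stacks. The simulation uses a fixed-length binary code for tape symbols and an end marker on each stack. It collects its output on $y$, removes the marker from $z$, and transfers the output to $z$. It never inspects $z'$.

In step~5, the register $y$ goes from $u$ to $2^n(u-\val(\nu(m)))$. Since $2y-b\in[-1,2]$ implies $y\in[-1,2]$, all tests succeed exactly when (P2) holds. We summarize the behavior of a round, for arbitrary real register contents.
\begin{compactitem}
\item[(R)] A round returns to location $0$ exactly when it starts with $z=\langle0^m10^{m'}1\rangle z'$ and $(m,m',u)$ passes, where $u$ is the action at location $Q$. It then ends with $z=\langle0^{m'}1\rangle z'$. At location $Q$ it has $y=0$ and $z\le3^{-m}$.
\end{compactitem}

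\paragraph{The instance} Represent location $i$ and register $z$ together by $\xi=2i+z$. The guards become pairwise disjoint closed rational rectangles $R_1,\dots,R_N$ in $R=[0,2Q+1]\times[-1,2]$. The transitions become rational affine maps $F_i(\xi,y,u)$ with values in $\mathbb R^2$. Let $D_i(\xi,y)$ be the distance to $R_i$, which is a sum of ReLUs. Define, coordinatewise,
\[ G(\xi,y,u)=\clip_R\Big(\max_i\big(F_i(\xi,y,u)-K\,D_i(\xi,y)\big)\Big). \]
Here $K$ is an integer with $K\dist(R_i,R_j)\ge\max_{R\times\U}\|F_i-F_j\|_1$ for all $i\ne j$. Then $G=F_i$ on $R_i\times\U$.

A third variable $e\in[0,1]$ records whether the guards were ever violated. Let $\X=R\times[0,1]$ and
\[ f((\xi,y,e),u,\omega)=\Big(G(\xi,y,u),\ \min\big\{1,\ 2e+\min_iD_i(\xi,y)\big\}\Big). \]
Finally, let $\Stable=\{\xi>\frac32\}\cup\{e>\frac12\}$ and $\x^*=(2Q,0,0)$.

\begin{proof}[of Theorem~\ref{thm:construction}, class (b)]
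If $e$ is ever positive, then it eventually stays at $1$ and the trajectory stabilizes. If $e=0$ throughout, the trajectory is an infinite run of the program. Such a run is in $\Stable$ at all locations except $0$, where its distance from $\Stable$ is at least $\frac12$. Thus $\pi$ fails to be stabilizing exactly when some run completes infinitely many rounds.

By (R), such a run yields passing triples $(m_j,m_{j+1},u_j)$ with $|u_j-v|\le\eta(m_j)$. Hence $v\notin A(\Tree)$ by Lemma~\ref{lem:test}. Conversely, if $v\notin A(\Tree)$, take $(m_j)$ from Lemma~\ref{lem:test}. Start at location $0$ with $y=e=0$ and $z=\sum_i2a_i3^{-i}$, where $a=0^{m_1}10^{m_2}1\cdots$. By (R), every round is completed.\qed
\end{proof}

\subsection{Adding an sRSM}\label{sec:withsrsm}

Let $\Delta=2Q+7$ and $H=\Delta+5$. We extend the previous instance by a variable $h\in[0,H]$ and take $\omega$ uniform on $[-2,1]$. The variables $\xi,y$ evolve as before, and
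\begin{align*}
e'&=\min\big\{1,\ 2e+\min_iD_i(\xi,y)+\min\{h,\max\{0,\xi-2Q+1\}\}\big\},\\
h'&=\max\big\{\phi,\ \min\{h+\omega,\,3h-1,\,H\}\big\},
\end{align*}
where $\phi=\max\{0,\min\{1,2-\xi,1-e\}\}$. The stabilizing set is now $\Stable=\{h<H-1\}$, and $\x^*=(2Q,0,0,0)$.

On a configuration of the program, the new term in $e'$ is positive exactly when the location is $Q$ and $h>0$. It ensures that $h$ reveals nothing to the policy. The signal $\phi$ equals $1$ at location $0$ when $e=0$. It vanishes at all other locations, and whenever $e=1$.

\begin{proof}[of Theorem~\ref{thm:construction}, class (c)]
We first check the certificate $V=h$. In one step $h$ changes by at most $2$, and the other variables by at most $2Q+5$ in total. So $\Delta$ bounds the step size. If $h\ge3$ then $h'\le h+\omega$, which has mean $h-\frac12$. Outside $\Stable$ we have $h\ge3+\Delta+1$. Thus $V$ is a $(\frac12,3,1)$-sRSM under every policy.

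Two properties follow from the formula for $h'$.
\begin{compactitem}
\item[(i)] While $\phi=0$, any $H$ consecutive disturbances of at most $-1$ bring $h$ to $0$, and $h$ stays there.
\item[(ii)] After a step with $\phi=1$ we have $h\ge1$. If the next $2H$ disturbances are at least $\frac12$, then $h$ reaches $H$.
\end{compactitem}

Suppose $v\in A(\Tree)$. On any trajectory, either $e$ eventually stays at $1$, or the trajectory is an infinite run with $h=0$ at every \textsf{read}. In the second case, (R) and Lemma~\ref{lem:test} show that location $0$ is visited finitely often. In both cases $\phi$ is eventually $0$. By (i), $h$ is a.s.\ eventually $0$, so $\pi$ is stabilizing.

Suppose $v\notin A(\Tree)$. Let $\zeta(m)$ be the probability that $m$ successive disturbances contain no $H$ consecutive values of at most $-1$. Then $\zeta(m)\to0$. Apply item~2 of Lemma~\ref{lem:test} with $\max\{\eta,2\zeta\}$ in place of $\eta$, so that $\sum_j\zeta(m_j)\le\frac12$. As in Section~\ref{sec:relu}, we obtain a deterministic run under the policy $\pi(\cdot,\cdot,\cdot,0)$ that completes all rounds.

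Let $\tilde h$ start at $0$ and follow the update of $h$, driven by the signals $\phi$ of this run. In round $j$, at least $m_j$ steps with $\phi=0$ immediately precede the \textsf{read}. By (i), with probability at least $\frac12$ we have $\tilde h=0$ at every \textsf{read}. On this event the actual trajectory follows the run forever, with $h=\tilde h$. By (ii) and the second Borel--Cantelli lemma, applied to disjoint time windows, $\tilde h=H$ infinitely often a.s. States with $h=H$ are at distance $1$ from $\Stable$, so $\pi$ is not stabilizing.\qed
\end{proof}

\subsection{Completeness and consequences for learning}\label{sec:consequences}

For a binary sequence $\beta$, let $\hat\beta=\beta_101\,\beta_201\cdots$, and let $v(\beta)$ be the real with binary expansion $\hat\beta$. This real is not dyadic. Hence its expansion is unique, and $\beta$ is computable from it.

If $P$ is a $\Pi^1_1$ set of sequences, the complement of $\{\hat\beta:\beta\in P\}$ is $\Sigma^1_1$. Applying (H2) to this complement, we compute a decidable tree $\Tree_P$ with
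\begin{equation}\label{eq:tree}
A(\Tree_P)=\{v(\beta):\beta\in P\}.
\end{equation}

\begin{proof}[of Theorem~\ref{thm:main}]
{\em Upper bound.} By monotone and dominated convergence, a continuous policy is stabilizing if and only if
\[ \forall\x_0\ \forall n\ge1\ \exists T\ \forall T'\ge T:\quad \E_{\x_0}\Big[\max_{T\le t\le T'}\dist(\x_t,\Stable)\Big]\le\frac1n . \]
The expectation is an integral of a continuous function over a box. It is computable from the instance and from codes of $\x_0$ and $\pi$. Being stabilizing is therefore $\Pi^1_1$. Being Lipschitz is arithmetical in the code of $\pi$. Quantifying over this code, or over the weights of a network, gives a $\Sigma^1_2$ condition.

{\em Lower bound.} Every $\Sigma^1_2$ set of integers has the form $\{i:P_i\ne\emptyset\}$, where the sets $P_i$ are $\Pi^1_1$ uniformly in $i$. Apply Theorem~\ref{thm:construction} to $\Tree_{P_i}$. If $\beta\in P_i$, the constant policy $v(\beta)$ is stabilizing, and it belongs to all three policy classes. If $P_i$ is empty, no continuous policy is stabilizing.\qed
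\end{proof}

A {\em perfect verifier} is an oracle that receives an instance and a program computing the code of a continuous policy, and reports whether the policy is stabilizing.

\begin{corollary}\label{cor:learning}
\begin{compactenum}
\item For every $\Delta^1_2$ set $Z\subseteq\N$, some ReLU instance has a constant stabilizing policy, and all of its continuous stabilizing policies compute $Z$. Conversely, every instance with a Lipschitz stabilizing policy has one with a $\Delta^1_2$ code.
\item Some ReLU instance has a constant stabilizing policy, but no continuous stabilizing policy that is computable with a perfect verifier.
\item Let $\mathsf{Cert}(I,\pi,\alpha)$ be an arithmetical condition on an instance, a policy code and a sequence, which implies that $\pi$ is stabilizing for $I$. Then some ReLU instance $I$ has a constant stabilizing policy, but $\mathsf{Cert}(I,\pi,\alpha)$ fails for all $\pi$ and $\alpha$.
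\end{compactenum}
\end{corollary}

In item~3, the sequence $\alpha$ may encode countably many continuous functions and real constants.

\begin{proof}
For item~1, the singleton consisting of the characteristic sequence of $Z$ is $\Sigma^1_2$ by (H1). It is thus the projection of a nonempty $\Pi^1_1$ set $P$ of pairs of sequences, which we code as single sequences. Every element of $P$ computes $Z$. In the ReLU instance built from $\Tree_P$, the value $\pi(\x^*)$ of any continuous stabilizing policy computes an element of $P$, by \eqref{eq:tree}. The converse is (H3), applied to the codes of Lipschitz stabilizing policies.

For item~2, the perfect verifier is a $\Pi^1_1$ set of integers, so its Turing jump is $\Delta^1_2$ by (H1). Take this jump as $Z$ in item~1.

For item~3, the set $\{I:\exists\pi\,\exists\alpha\ \mathsf{Cert}(I,\pi,\alpha)\}$ is $\Sigma^1_1$. If it contained every ReLU instance with a constant stabilizing policy, our reduction would make every $\Sigma^1_2$ set $\Sigma^1_1$. This contradicts (H1).\qed
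\end{proof}

\paragraph{Limitations} The hard instances have degenerate noise and are sensitive to perturbations. Some degeneracy is unavoidable. If every transition law has a density, then stabilization from almost every state implies stabilization from every state. The quantifier over $\x_0$ can then be replaced by an integral, and the problem is in $\Sigma^1_1$.

Continuity of the policy is also essential. Each scalar instance above is stabilized by a Borel policy that reads $m$ from the itinerary and plays an action at distance at least $\frac12$ from $\val(\nu(m))$. Finally, our results do not decide whether the particular policies learned in the experiments of~\cite{ACHLZ} are stabilizing.

\section{Related Work}\label{sec:related}

\paragraph{Certificates for persistence} The persistence certificates of~\cite{CVS} and the Streett supermartingales of~\cite{AGR} also constrain the expected change throughout the stabilizing set, so Example~\ref{ex:linear} does not affect them. Kura and Unno~\cite{KU} obtain complete certificates using distribution-valued functions. Abate et al.~\cite{AGIR} give a complete decomposition on general state spaces and complete scalar certificates on countable ones. These results concern a given Markov chain. Theorem~\ref{thm:main} and item~2 of Corollary~\ref{cor:learning} show that a separate difficulty lies in finding the policy.

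\paragraph{Drift analysis} Exponential occupation and stationary tail bounds under negative drift are due to Hajek~\cite{Hajek} and to Bertsimas, Gamarnik and Tsitsiklis~\cite{BGT}. Occupation times have recently been studied in verification~\cite{XWO}. The proof of Theorem~\ref{thm:srsm} combines the standard test-function method~\cite{GZ} with the chord bound used by Hoeffding~\cite{Hoeffding}. Its contribution is the choice of test function, which gives the optimal constant as $\theta\to1$. We are not aware of an earlier statement of this constant.

\paragraph{Complexity of stability and stabilization} Stability is undecidable for saturated linear systems~\cite{BBKT}, and hence for linear systems under a given ReLU controller~\cite{Korda}. As in~\cite{BBKT}, our ReLU construction uses an additional variable to dispose of states that encode no computation. For synthesis, Ahmadi, Majumdar and Tedrake~\cite{AMT} prove NP-hardness for polynomial systems regardless of the type of controller. Ahmadi et al.~\cite{ACNT} show that stabilizing output-feedback gains can be too long to write down in polynomial time. We know of no earlier feedback stabilization problem that is complete for the second level of the analytical hierarchy.

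\paragraph{High undecidability in verification} Encoding branches of trees by recurring computations is an idea we take from Harel~\cite{Harel}. The complement of the tree problem from which we reduce is a form of universality for nondeterministic $\omega$-Turing machines, classified by Castro and Cucker~\cite{CC}. For probabilistic programs, a.s.\ termination is arithmetical~\cite{KKM}, while positive a.s.\ termination with nondeterminism is $\Pi^1_1$-complete~\cite{MS}. The new step in our reduction is to make a policy that observes the full state commit to a number independently of the branch.

\section{Conclusion}\label{sec:conclusion}

An sRSM certifies that a system is rarely outside its stabilizing set, at a rate we determined up to a rounding factor. It does not certify stability. The synthesis problem for which sRSMs were designed is $\Sigma^1_2$-complete, even in dimension one, and also for ReLU systems that come with an sRSM. A complete learning procedure therefore needs assumptions beyond compactness and Lipschitz continuity. We leave open the exact constant in Theorem~\ref{thm:srsm} for each fixed $\theta$, and whether Theorem~\ref{thm:main} holds for ReLU instances with fewer than three state variables.

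\appendix

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

Let $D(y)=\dist(y,C)$ for $y\in\mathbb R$. The set $C$ is symmetric about $\frac12$, so for $y\le\frac12$ a nearest point of $C$ lies in its left half $C/s$. This and the symmetric case give
\begin{equation}\label{eq:expand}
D(\Lambda(y))=s\,D(y)\qquad\text{for all }y\in\mathbb R .
\end{equation}
We show that noise of any amplitude is too weak to offset this expansion.

\medskip\noindent{\em Claim 1.} Let $J$ be an interval of length $\ell>0$, and let $\lambda\in(0,1]$. Then $\{y\in J:D(y)\le\lambda\ell\}$ has measure at most $16\sqrt\lambda\,\ell$.

\medskip\noindent Let $C'$ be the set of points of $C$ within distance $\ell$ of $J$. Its diameter is at most $3\ell$. Choose $j\ge0$ with $4^{-j}\le\lambda<4^{1-j}$. We cover $C'$ by $2^j$ intervals of length at most $6\lambda\ell$. This is trivial if $C'$ has at most one point. Otherwise, let $a$ be the longest word, possibly empty, with $C'\subseteq J_a$. Then $C'$ meets both $J_{a0}$ and $J_{a1}$. The gap between these has length $(1-2/s)|J_a|\ge|J_a|/2$, so $|J_a|\le6\ell$. The $2^j$ intervals $J_{aa'}$ with $|a'|=j$ cover $C'$, and each has length at most $6\ell s^{-j}\le6\lambda\ell$.

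Every $y\in J$ with $D(y)\le\lambda\ell$ is within $\lambda\ell$ of $C'$. These points therefore have measure at most $2^j\cdot8\lambda\ell\le16\sqrt\lambda\,\ell$.

\medskip\noindent{\em Claim 2.} If $y\notin C$, $\sigma\ge0$ and $\omega$ is uniform on $[-1,1]$, then
\[ \E\big[D(y+\sigma\omega)^{-1/4}\big]\le17\,D(y)^{-1/4}. \]

\noindent If $\sigma\le D(y)/2$, then $D(y+\sigma\omega)\ge D(y)/2$ and the claim follows. Otherwise put $\ell=2\sigma>D(y)$ and $S=(\ell/D(y+\sigma\omega))^{1/4}$. By Claim~1, $\Prob[S\ge t]\le16t^{-2}$ for $t\ge1$. Hence $\E[S]\le1+\int_1^\infty16t^{-2}\,dt=17$. The expectation in the claim is thus at most $17\ell^{-1/4}\le17D(y)^{-1/4}$.

\medskip\noindent{\em Claim 2 implies the lemma.} Both endpoints of $\X=[-1,2]$ are mapped to $-1$, because $\Lambda(-1)=\Lambda(2)=-s$ and $|\sigma\omega|\le1$. Define $W=D^{-1/4}$ on $(-1,2)$, with value $+\infty$ on $C$, and let $W=0$ at the two endpoints. Then $W\ge1$ on $(-1,2)$. Since $s^{1/4}=32$, equation \eqref{eq:expand} and Claim~2 give
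\[ \E_\omega[W(f(x,u,\omega))]\le\tfrac{17}{32}\,W(x) \]
for every state $x$ and action $u$. If $x_0\notin C$, then $W(x_0)$ is finite, and
\[ \Prob_{x_0}\big[x_t\in(-1,2)\big]\le\big(\tfrac{17}{32}\big)^tW(x_0)\to0 . \]
So the trajectory a.s.\ reaches an endpoint, and equals $-1$ from the next step on.\qed

\section{Proof of Proposition~\ref{prop:reach}}\label{app:reach}

We may assume $\Stable\ne\X$. For a continuous policy $\pi$ and a finite sequence $w$ of disturbances, let $F^\pi_w(\x)$ be the state reached from $\x$. We claim that $\pi$ reaches $\Stable$ a.s.\ from every state if and only if there is a finite set $W$ of rational disturbance sequences with
\begin{equation}\label{eq:reach}
\min_{\x\in\X}\ \max_{w\in W}\ \dist\big(F^\pi_w(\x),\X\setminus\Stable\big)>0 .
\end{equation}

Suppose $\Stable$ is reached a.s. Then each $\x$ has a sequence leading into $\Stable$. Since $\Stable$ is open, the sequence can be chosen rational, and it also works on a neighborhood of $\x$. Compactness gives \eqref{eq:reach}. Conversely, \eqref{eq:reach} and uniform continuity give $T$ and $\kappa>0$ such that, from every state, $\Stable$ is reached within $T$ steps with probability at least $\kappa$. By the Markov property it is reached a.s.

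Condition \eqref{eq:reach} survives uniformly small changes of $\pi$. Rational ReLU policies are uniformly dense among continuous maps $\X\to\U$, so $\pi$ can be replaced by one of them. For such a policy the left side of \eqref{eq:reach} is a computable real. Searching through all rational ReLU policies, finite sets $W$ and precisions gives the semi-decision procedure.\qed

\end{document}
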